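# Inductive Kernel Learning Forces Linear Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which methods for learning a kernel matrix can be applied to new points. Jain, Kulis and Dhillon showed that spectral regularizers can, because they implicitly learn a linear transformation of feature space. We prove two converses, neither of which assumes such a transformation. First, we classify the smooth out-of-sample rules that preserve positive definiteness, are path independent, commute with rescaling the points, and are continuous at the training data. Up to a power normalization, each is the formula of Jain, Kulis and Dhillon with its constant replaced by a power of a determinant ratio. Second, we consider learning a kernel matrix on at least six points with a general Bregman divergence. The learned values are unaffected by unconstrained points if and only if the potential is the log-determinant or a power of the determinant. The powers give inductive learners outside the original framework, with closed-form projections onto distance constraints.

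## 1 Introduction

A transductive kernel learner receives a Gram matrix and side-information, and returns a new Gram matrix on the same points. In general it must be run again when a test point arrives, and even its values on the training points may then change. Jain, Kulis and Dhillon [1] found a large class of learners without this defect. Their learned matrix is the restriction of a linear transformation (LT) kernel $\phi(x)^TW\phi(y)$, which an explicit formula evaluates at new points.

The linear transformation looks like one convenient way to obtain induction. A learner that only manipulates Gram matrices has no evident reason to act linearly on feature space. In this paper we ask whether it has any alternative.

Our first result concerns out-of-sample rules, with no optimization problem behind them. The main hypothesis is path independence: specifying the kernel on a set overrides any earlier specification on a subset. Under conditions of smoothness, scaling and continuity, we show that exactly a two-parameter family of rules remains. Each member is an LT kernel up to a normalization of lengths.

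Our second result concerns learning with a Bregman divergence. The only symmetry we assume is that the order of the points does not matter. One might expect LogDet to be the only inductive choice. We show that it is the limiting member of a one-parameter family, and that there is nothing else. Finally, we describe how to compute with this family.

**Related Work:** The closest results are the sufficient conditions of [1, 2], which generalize the LogDet case [3]. Further representer theorems for metric learning appear in [4, 5], and converses to representer theorems in [6–8]. Those converses fix a linear model and ask which regularizers keep the solution in the span of the data. Here the linear model is a conclusion. Work on Nyström-type extensions, such as [9, 10], constructs particular out-of-sample formulas.

Our axioms are in the spirit of Csiszár's characterization of local, transitive projection rules for vectors [11]. For kernels, positive definiteness couples the coordinates, and this coupling drives our proofs. We also borrow the mixed parameterization used in the theory of cuts in exponential families [12]. A related result characterizes the Wishart distribution by the behavior of its principal blocks [13].

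Powers of the determinant are not new as potentials. Ohara and Eguchi [14] and Kanamori and Ohara [15] singled them out by group invariance among potentials already assumed to be functions of the determinant. We assume neither that form nor that invariance. To our knowledge, both classifications below are new.

## 2 Learning Framework

For a finite set $T$, let $\mathcal P_T$ be the real positive definite matrices indexed by $T$. Write $K_S$ for the principal block on $S\subseteq T$. We regard $K$ as the input kernel, $S$ as the training set, and $G\in\mathcal P_S$ as the learned matrix.

Let $k_y=(K_{iy})_{i\in S}$. The out-of-sample formula of [1] is

$$\tilde K_{yz}=\alpha K_{yz}+k_y^TK_S^{-1}(G-\alpha K_S)K_S^{-1}k_z,\qquad y,z\in T, \tag{1}$$

where $\alpha$ is a constant fixed by the regularizer. This is the LT kernel that reproduces $G$ and whose matrix $W$ acts as $\alpha I$ on the orthogonal complement of the training features.

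For $y,z\notin S$, define the regression vector, residual length and partial correlation

$$\beta_y=K_S^{-1}k_y,\qquad r_y=(K_{yy}-k_y^TK_S^{-1}k_y)^{1/2},\qquad \rho_{yz}=\frac{K_{yz}-k_y^TK_S^{-1}k_z}{r_yr_z}.$$

These give coordinates on $\mathcal P_T$. One may independently prescribe $K_S\succ0$, the vectors $\beta_y$, the lengths $r_y>0$, and a positive definite correlation matrix $(\rho_{yz})$. For $\alpha>0$, formula (1) keeps $\beta_y$ and $\rho_{yz}$ and multiplies $r_y^2$ by $\alpha$.

**Definition 2.1.** *An **extension rule** consists of smooth maps $\mathcal P_T\times\mathcal P_S\to\mathcal P_T$, $(K,G)\mapsto K[G]$, for all finite $\emptyset\neq S\subseteq T$. The maps must commute with relabeling of the points and satisfy:*

- *(R1) Interpolation: $K[G]_S=G$ and $K[K_S]=K$.*
- *(R2) Induction: $K[G]_U=K_U[G]$ whenever $S\subseteq U\subseteq T$.*

Throughout, smooth means $C^\infty$. We call $K\mapsto K[G]$ an *update on $S$*, and mark updated quantities with a tilde. We consider three further properties.

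- **(R3) Path independence:** $K[G][G']=K[G']$ whenever $G'\in\mathcal P_U$ and $U\supseteq S$.
- **(R4) Scaling:** $(\Delta K\Delta)[\Delta_SG\Delta_S]=\Delta K[G]\Delta$ for every invertible diagonal $\Delta$.
- **(R5) Continuity:** for fixed $K_S$, $G$ and $i\in S$, if $K_{yy}-2K_{iy}+K_{ii}\to0$, then $\tilde K_{yy}-2\tilde K_{iy}+\tilde K_{ii}\to0$.

By (R1) and (R3), any sequence of updates on subsets of $U$ has the same effect as one update on $U$. A path-independent learner therefore needs to remember only its current Gram matrix on the points it has used.

A *potential* is a smooth function $\Psi$ on $\mathcal P_n=\mathcal P_{\{1,\dots,n\}}$ that has positive definite Hessian, is invariant under permutations of the points, and satisfies $\|\nabla\Psi(X)\|\to\infty$ as $X$ approaches a singular matrix. It defines the transductive problem

$$\min_{X\succ0}\ D_\Psi(X,K)=\Psi(X)-\Psi(K)-\langle\nabla\Psi(K),X-K\rangle\quad\text{s.t.}\quad \operatorname{tr}(C_jX)\le b_j, \tag{2}$$

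with finitely many constraints. Whenever a positive definite matrix is feasible, (2) has a unique solution [16, Theorem 3.12].

### 2.1 Examples of Rules and Potentials

Formula (1) with $\alpha=1$ satisfies (R1)–(R5). It is the rule shared by all regularizers in [1] that are minimized at the identity.

Other rules arise by normalization. For $p\ne0$, replacing each feature vector $y$ by $\|y\|^{p-1}y$ replaces $K$ by

$$N_p(K)_{yz}=(K_{yy}K_{zz})^{(p-1)/2}K_{yz}.$$

The inverse of $N_p$ is $N_{1/p}$, and conjugating a rule by $N_p$ preserves (R1)–(R5).

Without path independence there are many nonlinear rules. For instance, keep $r_y$ and $\rho_{yz}$, and multiply $\beta_y$ by $(\det G/\det K_S)^{q(r_y^2/K_{yy})}$. For every smooth $q$ with $q(0)=0$, this satisfies (R1), (R2), (R4) and (R5).

Familiar potentials are $-\log\det X$ [3] and the von Neumann potential $\operatorname{tr}(X\log X-X)$ [17]. We will also need

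$$\Psi_\gamma(X)=\frac{1-(\det X)^\gamma}{\gamma}\quad(\gamma\neq0),\qquad \Psi_0(X)=-\log\det X.$$

## 3 Analysis

We first classify rules and then potentials. Complete proofs are in the supplementary material, which follows the references.

### 3.1 Path-Independent Rules

For $\nu\in(\mathbb R\setminus\{-1,-2,\dots\})\cup\{\infty\}$, let $K[G]_\nu$ denote formula (1) with

$$\alpha=\left(\frac{\det G}{\det K_S}\right)^{1/(\nu+|S|)}. \tag{3}$$

The value $\nu=\infty$ means $\alpha=1$.

**Theorem 1.** *An extension rule satisfies (R3)–(R5) if and only if there are $p\neq0$ and $\nu$ as above such that, for all $K$ and $G$,*

$$K[G]=N_p\Big(N_{1/p}(K)\big[N_{1/p}(G)\big]_\nu\Big).$$

Thus the directions of the feature vectors must be moved by a linear transformation. Two choices remain: how lengths are normalized, and how much the training data rescale the unseen part of feature space. Requiring positive definite outputs excludes rank-reducing methods, such as the case $\alpha=0$ of [1].

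The proof starts by showing that positive definiteness forces updates to preserve partial correlations. Path independence then makes updates on orthogonal training sets commute. Expanding this commutation relation to second order gives Euler's equation, and hence linearity.

### 3.2 Inductive Bregman Divergences

**Definition 3.1.** *A potential is **inductive** if, for every $S$ and all feasible constraints involving only $X_S$, the block $X_S$ of the solution of (2) depends on $K$ only through $K_S$.*

This says that the kernel values of unconstrained points do not affect what is learned about the other points.

**Theorem 2.** *Let $n\ge6$. A potential on $\mathcal P_n$ is inductive if and only if it equals $c\Psi_\gamma$ plus an affine function, with $c>0$ and $\gamma<1/n$. In that case, for constraints on $S$, the solution is obtained from its block $G=X_S$ by (1) and (3), with $\nu=1/\gamma-n$.*

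Neither (R4) nor (R5) is assumed here. We have not determined whether six points are necessary. When the number of test points is unbounded, the exponents for different sizes must fit together.

**Corollary 3.** *Fix a potential for each size $n\geq2$. Deleting unconstrained points never changes the solution on the remaining points if and only if, for some $\nu\in(0,\infty]$, the potential of each size $n$ is a positive multiple of $\Psi_{1/(\nu+n)}$ plus an affine function.*

**Example 1 [LogDet]:** The case $\nu=\infty$ is information-theoretic metric learning (ITML) [3].

**Example 2 [Trace potentials]:** The von Neumann potential is not inductive. Neither is $-\log\det X+\varepsilon\|X\|_F^2$ for any $\varepsilon>0$. No out-of-sample formula, however complicated, reproduces these transductive learners.

## 4 Kernel Learning with a Learned Scale

Dividing the divergence in Corollary 3 by $(\det K)^{1/(\nu+n)}$ puts it in the form $f_\nu(K^{-1/2}XK^{-1/2})$, where

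$$f_\nu(W)=\nu+\operatorname{tr}W-(\nu+n)(\det W)^{1/(\nu+n)}.$$

This is $\nu+n$ times the gap between the arithmetic and geometric means of the eigenvalues, after adding an eigenvalue $1$ with weight $\nu$. It is not a sum over eigenvalues, as [1] requires. Nor is it equivalent to such a regularizer, since its $\alpha$ depends on the side-information.

Algorithm 1 solves (2) for one violated bound $b>0$ on the squared distance between points $i$ and $j$.

---

**Algorithm 1** Projection onto a distance constraint

**Require:** kernel $\kappa$, points $i,j$, violated bound $b$, parameter $\nu\in(0,\infty]$

1. $d\leftarrow\kappa(i,i)+\kappa(j,j)-2\kappa(i,j)$
2. $\lambda\leftarrow b/d$ and $\alpha\leftarrow\lambda^{1/(\nu+1)}$
3. $v(\cdot)\leftarrow\kappa(\cdot,i)-\kappa(\cdot,j)$
4. **Return** $\tilde\kappa(y,z)=\alpha\kappa(y,z)+(\lambda-\alpha)v(y)v(z)/d$

---

To verify it, let $e$ be the unit vector along the difference of the two features. The output corresponds to $W=\alpha I+(\lambda-\alpha)ee^T$, which meets the bound with equality. For finite $\nu$ we have $\det W=\alpha^{\nu+n}$, so $\nabla f_\nu(W)=(1-\alpha/\lambda)ee^T$. The coefficient has the sign of $\lambda-1$, as optimality requires. At $\nu=\infty$ this is the ITML projection, and its cost is the same for every $\nu$. We make no empirical claim about the best choice of $\nu$.

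# Supplementary Material

## A Preservation of Partial Correlations

**Lemma 1.** *Under (R1)–(R3), an update on $S$ preserves every $\rho_{yz}$. It suffices that the rule be defined on sets of at most $|S|+3$ points.*

*Proof.* Fix $K_S$, $G$, and the data $(k_y,r_y)$ of three test points $y=1,2,3$. By (R2), the updated data $(\tilde k_y,\tilde r_y)$ do not depend on the partial correlations, and $\tilde\rho_{yz}$ is a function of $\rho_{yz}$ alone. Write $\rho_{yz}=\cos\theta_{yz}$ and $\tilde\theta_{yz}=h_{yz}(\theta_{yz})$.

On any index set containing $S$, the update is a bijection from matrices with block $K_S$ to matrices with block $G$. Indeed, by (R1) and (R3), updating back to $K_S$ inverts it. Apply this with one, two and three test points. It follows that each $h_{yz}$ is a continuous bijection of $(0,\pi)$, and that together they permute the angle triples of positive definite correlation matrices.

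Each $h_{yz}$ is increasing, since it is strictly monotone, depends continuously on $G$, and is the identity at $G=K_S$. Extend it by $h_{yz}(0)=0$.

Given $\theta_{12}=s$ and $\theta_{23}=t$, the possible values of $\theta_{13}$ form an open interval with left endpoint $|s-t|$. Hence

$$h_{13}(|s-t|)=|h_{12}(s)-h_{23}(t)|.$$

Taking $s=t$ gives $h_{12}=h_{23}$. By symmetry all three functions coincide, and the common function satisfies $h(s-t)=h(s)-h(t)$ for $s>t$. It is therefore linear. Being onto $(0,\pi)$, it is the identity. ∎

## B Proof of Theorem 1

**Sufficiency.** By Section 2.1 we may take $p=1$. Properties (R1), (R2) and (R4) follow from the formula. Property (R5) holds because $W$ is bounded.

For (R3), let $S\subseteq U$. The matrix $W$ of an update on $S$ also acts as $\alpha I$ orthogonally to the features of $U$. For finite $\nu$,

$$\frac{\det K[G]_U}{\det K_U}=\frac{\det G}{\det K_S}\,\alpha^{|U|-|S|}=\alpha^{\nu+|U|}.$$

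So this is also an update on $U$, as it plainly is for $\nu=\infty$. Two updates on $U$ preserve regression vectors and partial correlations, and their factors (3) telescope. This gives (R3).

**Necessity.** Assume (R1)–(R5). Represent the points by independent vectors, and let $V$ be the span of the training vectors $x_i$. Choose $\tilde x_i\in V$ with Gram matrix $G$.

For a test vector $y=u+v$, with $u\in V$ and $0\ne v\perp V$, set $g(y)=\tilde u+\tilde r_yv/\|v\|$. Here $\tilde u\in V$ has inner products $\tilde k_y$ with the $\tilde x_i$. By Lemma 1, the vectors $\tilde x_i$ and $g(y)$ have Gram matrix $K[G]$. By (R4), $g(ty)=tg(y)$ for every $t\ne0$. Therefore

$$g(u+v)=e^{h(u/\|v\|)}\big(\|v\|F(u/\|v\|)+v\big), \tag{4}$$

where $F:V\to V$ is smooth and odd, and $h:V\to\mathbb R$ is smooth and even. Since updates are invertible, $F$ is onto.

**Lemma 2.** *For some update, the Jacobian $F'(0)$ is not orthogonal.*

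*Proof.* Work on $\{1,2,3,4\}$, with $U=\{1,2,3\}$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Define the vector fields

$$\xi(K)=\partial_tK[K_{\{1,2\}}+tJ]\big|_{t=0},\qquad \bar\xi(K)=\partial_tK[K_{\{2,3\}}+tJ]\big|_{t=0},$$

and their Lie bracket $\zeta=\partial_\xi\bar\xi-\partial_{\bar\xi}\xi$.

The sets $\{K[G]:G\in\mathcal P_U\}$ partition the cone into smooth graphs over $\mathcal P_U$. By (R3), both fields are tangent to these graphs, and hence so is $\zeta$. Thus $\zeta$ vanishes wherever its $U$-block does.

For $\Delta=\operatorname{diag}(d_i)$ with $d_i=\pm1$, property (R4) gives

$$\xi(\Delta K\Delta)=d_1d_2\,\Delta\xi(K)\Delta. \tag{5}$$

The same holds for $\bar\xi$ with factor $d_2d_3$, and for $\zeta$ with factor $d_1d_3$. By (R2), $\zeta_U$ depends only on $K_U$. At $K_U=I$, the sign symmetries allow only the entries $\zeta_{13}=\zeta_{31}$ of this block to be nonzero. Exchanging labels $1$ and $3$ swaps the two fields, so $\zeta_{13}=-\zeta_{31}$. Hence $\zeta(K)=0$ whenever $K_U=I$.

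Let $K^{s,t}$ be the identity matrix modified symmetrically by $K_{14}=s$ and $K_{23}=t$. Put $\chi(s)=\xi(K^{s,0})_{24}$ and $\eta=\chi'(0)$.

Apply the sign symmetries at $K^{s,0}$, flipping point $2$ or point $3$. Up to transposition, the only entries of the two fields that can be nonzero are

$$\xi_{12}=1,\qquad \xi_{24}=\chi(s),\qquad \bar\xi_{23}=1.$$

The entry $\bar\xi_{34}$ depends only on the block $\{2,3,4\}$. By relabeling, it equals $\chi(K_{24})$ when the rest of that block is the identity. Thus $\partial_\xi\bar\xi_{34}=\eta\chi(s)$ at $K^{s,0}$.

At $K^{s,t}$, with $S=\{1,2\}$, we have $k_3=(0,t)$, $k_4=(s,0)$ and $\rho_{34}=0$. Lemma 1 gives $\tilde K_{34}=\tilde k_3^TG^{-1}\tilde k_4$, so

$$\xi(K^{s,t})_{34}=s\chi(t)+t\chi(s)-st.$$

Consequently

$$0=\zeta(K^{s,0})_{34}=\eta\chi(s)-\big(s\eta+\chi(s)-s\big)=(\eta-1)(\chi(s)-s).$$

Differentiating at $s=0$ yields $\eta=1$.

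Now update $K_S=I_2$ to $I_2+tJ$. For a test point with $r_y=1$ and $k_y=w\to0$, write $\tilde k_y=L_tw+o(\|w\|)$ and $\tilde r_y\to r_t$. Then

$$F'(0)^TF'(0)=r_t^{-2}L_t^T(I+tJ)^{-1}L_t.$$

At $t=0$ we have $L_0=I$ and $r_0=1$, and both off-diagonal entries of $\partial_tL_t$ equal $\eta$. The off-diagonal entry of the displayed matrix therefore has derivative $2\eta-1=1$. It is nonzero for small $t\ne0$. ∎

**Lemma 3.** *There is $p\ne0$ such that every update, on both training and test vectors, is given by*

$$g(y)=c\,(\|Ay\|/\|y\|)^{p-1}Ay, \tag{6}$$

*where $c>0$, and $A$ is invertible, preserves $V$, and is the identity on $V^\perp$.*

*Proof.* Take any update, with data $g,F,h$, and a fixed update from Lemma 2, with data $\bar g,\bar F,\bar h$. Place their training vectors in orthogonal subspaces $V$ and $\bar V$.

The first update multiplies vectors orthogonal to $V$ by $c=e^{h(0)}$. The second multiplies vectors orthogonal to $\bar V$ by $\bar c=e^{\bar h(0)}$. By (R4), multiplying the old and new training vectors by a common factor leaves the map (4) unchanged. We may thus perform the two updates in either order and reach the same training vectors: the new vectors of the first update times $\bar c$, and those of the second times $c$.

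By (R3), a test vector outside $V\oplus\bar V$ receives the same kernel values in both orders. Its component orthogonal to $V\oplus\bar V$ keeps its direction. Hence $g(\bar g(y))=\bar g(g(y))$.

Take $y=u+\bar u+e$, where $u\in V$, $\bar u\in\bar V$, and $e$ is a unit vector orthogonal to both. Write

$$\ell(u)=\sqrt{1+\|u\|^2},\qquad F_\lambda(u)=\lambda F(u/\lambda),\qquad u_1=F_{\ell(\bar u)}(u),\qquad \bar u_1=\bar F_{\ell(u)}(\bar u).$$

Comparing the components along $e$, and then those in $V$, gives

$$h\big(u/\ell(\bar u_1)\big)-h\big(u/\ell(\bar u)\big)=\bar h\big(\bar u/\ell(u_1)\big)-\bar h\big(\bar u/\ell(u)\big), \tag{7}$$

$$F_{\ell(\bar u_1)}(u)=F_{\ell(\bar u)}(u). \tag{8}$$

Fix $w$ with $a=\frac12(\|\bar F'(0)w\|^2-\|w\|^2)\ne0$, and let $\bar u=\varepsilon w$. Then $\ell(\bar u_1)-\ell(\bar u)=a\varepsilon^2+o(\varepsilon^2)$, and both lengths tend to $1$.

The terms of order $\varepsilon^2$ in (8) give $F(u)=F'(u)u$. So $F(tu)/t$ is constant for $t>0$, and $F$ equals the linear map $A=F'(0)$. It is onto, hence invertible.

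Since $\bar h$ is even, $\bar h(\varepsilon w)=\bar h(0)+b\varepsilon^2+o(\varepsilon^2)$ for some $b$. The terms of order $\varepsilon^2$ in (7) give

$$u^T\nabla h(u)=\frac ba\big(\ell(u)^{-2}-\ell(Au)^{-2}\big)=\frac ba\,u^T\nabla\log\frac{\ell(Au)}{\ell(u)}.$$

Integrating along rays yields (6) for test vectors, with $p=1+b/a$. This number depends only on the fixed update and on $w$. Property (R5) extends (6) to the training vectors. Finally, $p=0$ would multiply all lengths by the same factor, which contradicts (R1) on two points. ∎

After conjugating the rule by the power normalization, (6) becomes $y\mapsto c^{1/p}Ay$. The rule then has the form (1), with some smooth $\alpha=\alpha(K_S,G)>0$. The next lemma completes the proof of Theorem 1.

**Lemma 4.** *If a rule of this form satisfies (R3) and (R4), then $\alpha$ is given by (3).*

*Proof.* Put $\omega(G)=\log\alpha(I,G)$. Successive updates on $S$ multiply their factors, so $\log\alpha(K_S,G)=\omega(G)-\omega(K_S)$. An update on $S\subseteq U$ is also an update on $U$ with the same $\alpha$, as one sees from the residual of a further point. Hence

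$$\omega(K_U[G])-\omega(K_U)=\omega(G)-\omega(K_S). \tag{9}$$

Property (R4) gives $\omega(\Delta G\Delta)=\omega(G)+\omega(\Delta^2)$. On positive diagonal $m\times m$ matrices, $\omega$ is therefore a continuous, permutation-invariant homomorphism. It equals $\gamma_m\log\det$ there, for some $\gamma_m$. On all of $\mathcal P_m$ we can thus write

$$\omega=\gamma_m\log\det+\omega_0,\qquad \omega_0(\Delta G\Delta)=\omega_0(G),\qquad \omega_0(I)=0.$$

Apply (9) to $I_{m+1}[G]=G\oplus e^{\omega(G)}$. This gives $\omega(G\oplus1)=(1-\gamma_{m+1})\omega(G)$. Taking $G$ diagonal, and then arbitrary, we get

$$\gamma_{m+1}=(1-\gamma_{m+1})\gamma_m,\qquad \omega_0(G\oplus1)=(1-\gamma_{m+1})\omega_0(G). \tag{10}$$

In particular $\gamma_{m+1}\ne1$. Either all $\gamma_m$ vanish, or $\gamma_m=1/(\nu+m)$ for a single $\nu\notin\{-1,-2,\dots\}$.

It remains to show that $\omega_0=0$. Update $G\oplus1$ on $\{i,m+1\}$ to $\operatorname{diag}(\lambda G_{ii},1/\lambda)$. The old and new blocks are diagonal with equal determinants, so $\alpha=1$. The result is $G_\lambda\oplus(1/\lambda)$, where

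$$G_\lambda^{-1}=G^{-1}+(1/\lambda-1)G_{ii}^{-1}e_ie_i^T.$$

The full determinant is unchanged, and so is $\omega$, by (9). Equation (10) now gives $\omega_0(G_\lambda)=\omega_0(G)$. Applying this for each $i$,

$$\omega_0(G)=\omega_0\big((G^{-1}+tI)^{-1}\big)=\omega_0\big((I+G^{-1}/t)^{-1}\big)$$

for all $t>0$. The right side tends to $0$ as $t\to\infty$. ∎

## C Proofs of Theorem 2 and Corollary 3

**Sufficiency.** The Hessian of $\Psi_\gamma$ at $X$ is the quadratic form

$$H\mapsto(\det X)^\gamma\big[\operatorname{tr}(X^{-1}HX^{-1}H)-\gamma(\operatorname{tr}X^{-1}H)^2\big]. \tag{11}$$

By Cauchy–Schwarz, it is positive definite exactly when $\gamma<1/n$. The gradient $-(\det X)^\gamma X^{-1}$ then diverges at singular matrices. This is clear for $\gamma\le0$, and for $\gamma>0$ its norm is at least $\lambda_{\min}(X)^{n\gamma-1}$.

Write $K=\Phi^T\Phi$ and $X=\Phi^TW\Phi$, with $\Phi$ square. Then

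$$D_{\Psi_\gamma}(X,K)=(\det K)^\gamma\big[\operatorname{tr}W-n+\Psi_\gamma(W)\big].$$

Let $|S|=m$. Fixing $X_S=G$ fixes the compression $W_V$ of $W$ to the training span $V$. The bracket has gradient $I-(\det W)^\gamma W^{-1}$. At $W=W_V\oplus\alpha I$, this gradient is supported on $V$ when

$$\alpha=(\det W_V)^{\gamma'},\qquad \gamma'=\frac{\gamma}{1-(n-m)\gamma}.$$

This point is therefore the minimizer given $G$, which proves (1) and (3). Substitution gives

$$\min_{X_S=G}D_{\Psi_\gamma}(X,K)=\frac{(\det K)^\gamma}{(\det K_S)^{\gamma'}}\,D_{\Psi_{\gamma'}}(G,K_S). \tag{12}$$

The positive prefactor does not affect the optimal $G$, so $\Psi_\gamma$ is inductive.

**Necessity.** We use the following elementary fact.

**Lemma 5.** *Let $\psi_0,\psi_1$ be smooth functions with positive definite Hessians on $\mathcal P_m$, where $m\ge2$. Suppose $\nabla\psi_1(G)-\nabla\psi_1(G')$ is always a multiple of $\nabla\psi_0(G)-\nabla\psi_0(G')$. Then $\psi_1$ is a positive multiple of $\psi_0$ plus an affine function.*

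*Proof.* The map $\nabla\psi_0$ is injective with open image. For three non-collinear points of that image, summing the differences around the triangle shows that the three multipliers agree. Any two pairs of distinct points are linked by a chain of such triangles. So the multiplier is constant, and integration finishes the proof. ∎

Let $\Psi$ be inductive, and let $K[G]$ solve (2) under the constraint $X_S=G$.

*Step 1: dependence on $G$.* Let $\theta(X)$ be the part of $\nabla\Psi(X)$ outside the $S\times S$ block. The matrix $K[G]$ is characterized by having block $G$ and the same $\theta$ as $K$.

The map $X\mapsto(X_S,\theta(X))$ is injective by strict convexity, and is a local diffeomorphism because the Hessian is positive definite. Since $K[G]$ always exists, its image is a product $\mathcal P_S\times\Theta$. Write $X(G,\theta)$ for its smooth inverse.

This description gives (R1) and (R3). A constraint on $S$ is also a constraint on any $U\supseteq S$, so inductiveness makes $K[G]_U$ a function of $K_U$ and $G$. We thus have a path-independent extension rule on sets of at most $n$ points.

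Set $\psi_\theta(G)=\Psi(X)-\langle\theta,X\rangle$, where $X=X(G,\theta)$. Its gradient in $G$ is $\nabla\Psi(X)_S$, and its gradient in $\theta$ is minus the part of $X$ outside the block. Its Hessian in $G$ is the inverse of the $S$-block of the operator $Q=(\nabla^2\Psi(X))^{-1}$.

Let $|S|\ge2$ and $\Lambda=\nabla\psi_\theta(G_1)-\nabla\psi_\theta(G_0)$. With input $X(G_0,\theta)$, the constraint $\langle\Lambda,X_S-G_1\rangle=0$ produces the block $G_1$. By inductiveness it also does so with input $X(G_0,\theta')$. Optimality then makes $\nabla\psi_{\theta'}(G_1)-\nabla\psi_{\theta'}(G_0)$ a multiple of $\Lambda$.

By Lemma 5, all the $\psi_\theta$ are positive multiples of one strictly convex function $\psi$, up to affine terms. This has two consequences.

- **(a)** Differentiating in $\theta$ shows that, for fixed $K$, every entry of $K[G]$ is an affine function of $(G,\psi(G))$.
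- **(b)** The $S$-block of $Q$ at $K$ is determined by $K_S$ up to a scalar.

*Step 2: regression vectors are preserved.* Let $2\le m=|S|\le n-3$. Give two test points the same data $(\beta,r)$ and zero partial correlation. By permutation invariance they receive the same vector $\tilde k$. By Lemma 1, their updated kernel value is $q=\tilde k^TG^{-1}\tilde k$. By (a), there is an affine matrix function

$$M(G,t)=\begin{pmatrix}G&\tilde k(G,t)\\ \tilde k(G,t)^T&q(G,t)\end{pmatrix}$$

that is positive semidefinite and singular on the graph $t=\psi(G)$.

Suppose $M$ depends on $t$. Then, for every $G$, the Schur complement $\sigma=q-\tilde k^TG^{-1}\tilde k$ is a polynomial of degree one or two in $t$. Either $\psi(G)$ is a simple root for some $G$, or it is the only root for every $G$. In both cases the graph of $\psi$ contains a point near which it coincides with $\{\sigma=0\}$. In the first case this follows from the implicit function theorem.

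Let $v\ne0$ be a null vector of $M$ at that point. The system $M(G,t)v=0$ has $m+1$ affine equations in $m(m+1)/2+1>m+1$ unknowns. It therefore holds on a line through the point. Near the point, $\sigma=0$ on this line. So the graph of $\psi$ contains a segment, contradicting strict convexity.

Thus $M$ is an affine function of $G$ alone. For $v=(-\beta,1)$, the affine function $v^TM(G)v$ is nonnegative and vanishes at the interior point $K_S$. It vanishes identically, so $M(G)v=0$ and $\tilde k=G\beta$. By (R2), the conclusion holds whatever the other test points are.

*Step 3: updates on pairs have the form (1).* Let $|S|=2$ and $y,z\notin S$. The update is also an update on $S\cup\{y\}$, to which Step 2 applies because $n\ge6$. The coefficient of $y$ in the regression of $z$ on this set is $\rho_{yz}r_z/r_y$.

Both this coefficient and $\rho_{yz}$ are preserved. Hence $\tilde r_y/r_y=\tilde r_z/r_z$ when $\rho_{yz}\ne0$, and by continuity always. Together with Step 2 and Lemma 1, this gives (1) for some $\alpha$.

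*Step 4: the Hessian.* At $K$, the tangent space to $\{K[G]:G\in\mathcal P_S\}$ consists of the matrices $Q\Lambda$ with $\Lambda$ supported on $S\times S$. Put $E_{ij}=\frac12(e_ie_j^T+e_je_i^T)$. Differentiating (1) gives, for $i\ne j$,

$$QE_{ij}=K\Lambda^{ij}K+\mu_{ij}K,$$

with $\Lambda^{ij}$ supported on $\{i,j\}$.

The matrix $QE_{ii}$ has such a representation for every pair containing $i$. Two of these representations must agree, since $K^{-1}$ is not supported on three indices. Therefore

$$QE_{ii}=c_iKE_{ii}K+\mu_iK_{ii}K.$$

Symmetry of $Q$, tested on $E_{ii}$ and $E_{ll}$, gives

$$(c_i-c_l)w_{il}+\mu_i-\mu_l=0,\qquad w_{il}=K_{il}^2/(K_{ii}K_{ll}).$$

If $w$ vanishes exactly on the edges of the path $1,2,\dots,n$, these equations force the $\mu_i$ to be equal. They then force the $c_i$ to be equal, since the complement of the path is connected. This is a maximal-rank condition, so it holds for generic $K$. Call the common values $\mu$ and $c$.

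Testing symmetry on $E_{ij}$ and $E_{ll}$ now gives

$$\big(K(\Lambda^{ij}-cE_{ij})K\big)_{ll}+(\mu_{ij}-\mu K_{ij})K_{ll}=0.$$

There are at least four indices $l\notin\{i,j\}$. For generic $K$, their vectors $(K_{il}^2,K_{il}K_{jl},K_{jl}^2,K_{ll})$ span $\mathbb R^4$. Hence $\Lambda^{ij}=cE_{ij}$ and $\mu_{ij}=\mu K_{ij}$, that is,

$$Q\Lambda=cK\Lambda K+\mu\langle K,\Lambda\rangle K. \tag{13}$$

By continuity this holds at every $K$, with smooth coefficients and $c>0$. Let $L=\log\det$. Inverting (13) gives

$$\nabla^2\Psi=-a\,\nabla^2L+b\,dL\otimes dL,\qquad a=\frac1c,\qquad \frac ba=-\frac{\mu}{c+n\mu}.$$

*Step 5: integration.* Put $\vartheta=da+b\,dL$. For symmetric matrices $H,Y,Z$ with $dL(Z)=0$, symmetry of the third derivative of $\Psi$ gives

$$\vartheta(H)\,\nabla^2L(Y,Z)=\vartheta(Y)\,\nabla^2L(H,Z).$$

Given $H$, choose $Y=Z\neq0$ with $dL(Z)=\nabla^2L(H,Z)=0$. Since $\nabla^2L$ is definite, $\vartheta(H)=0$. Thus $da=-b\,dL$. The level sets of $L$ are connected, so $a$ is a function of $L$ and $b=-a'(L)$.

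By (b) and (13), the ratio $\mu/c$, and hence $b/a$, depends only on $K_{\{1,2\}}$. But $L$ takes every real value while this block is fixed. So $b/a$ is a constant $-\gamma$, and $a$ is a positive multiple of $e^{\gamma L}$. The Hessian of $\Psi$ is therefore a positive multiple of (11), and its positive definiteness forces $\gamma<1/n$. This proves Theorem 2. ∎

**Proof of Corollary 3.** Sufficiency follows from (12), which takes $\gamma=1/(\nu+n)$ to $\gamma'=1/(\nu+m)$.

Conversely, each potential of size $n\ge6$ is inductive, so Theorem 2 gives an exponent $\gamma_n<1/n$. For $2\le m<n$, equation (12) shows that the potential of size $m$ has the same projections as $\Psi_{\gamma'}$. The hyperplane argument of Step 1 and Lemma 5 identify it with $\Psi_{\gamma'}$, up to a positive factor and an affine term.

Different exponents give non-proportional Hessians (11). So either all the exponents vanish, or $1/\gamma_n-n$ is a constant $\nu$. In the second case, the inequality $1/(\nu+n)<1/n$ for large $n$ forces $\nu>0$. ∎
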